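# A short proof of the sharpness of an asymptotic error estimate for Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of the conjugate gradient method can be bounded by the supnorm, on a set $S$, of a polynomial that equals 1 at 0 and vanishes at all eigenvalues outside $S$. Beckermann and Kuijlaars showed that, for a fixed compact set $S$ and under regularity conditions on the spectra, such polynomials cannot improve their asymptotic error estimate. We give a short direct proof, by integrating against the harmonic measure at the origin. The same computation yields the integral formula for the rate, which the original proof quotes from earlier work. Our only assumption on the spectra is that they have an asymptotic distribution with compact support and continuous logarithmic potential.

*AMS subject classification:* 65F10, 31A15, 41A10.
*Key words:* Conjugate gradient method, constrained equilibrium problem, harmonic measure.

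## 1 Introduction

Let $A$ be a symmetric positive definite matrix with spectrum $\Lambda(A)$, and let $\mathcal P_n$ be the set of polynomials $p$ with $\deg p\le n$ and $p(0)=1$. When the Conjugate Gradient (CG) method is applied to $Ax=b$, its $n$th error obeys, in the energy norm,

$$\frac{\|e_n\|_A}{\|e_0\|_A}\le E_n(\Lambda(A)):=\min_{p\in\mathcal P_n}\|p\|_{\Lambda(A)},\tag{1.1}$$

see [7]. Here $\|p\|_S$ is the maximum of $|p|$ on $S$. Beckermann and Kuijlaars [2, 3] studied (1.1) for sequences of matrices whose spectra have a limit in the following sense.

**Definition 1.1** A sequence $(A_N)$ of symmetric positive definite $N\times N$ matrices has the finite Borel measure $\sigma$ on $[0,\infty)$ as its *asymptotic eigenvalue distribution* if $\#(\Lambda(A_N)\cap[a,b])/N\to\sigma([a,b])$ whenever $0<a<b$ and neither $a$ nor $b$ is an atom of $\sigma$. Multiplicities are ignored.

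Approximation by step functions then gives

$$\lim_{N\to\infty}\frac1N\sum_{\lambda\in\Lambda(A_N)}\varphi(\lambda)=\int\varphi\,d\sigma\tag{1.2}$$

for every continuous $\varphi$ with compact support in $(0,\infty)$.

Suppose that the spectra are uniformly bounded, that $\sigma$ has a continuous logarithmic potential, and that (1.2) also holds for $\varphi=\log$. Under these three conditions it is proved in [2] that, for $0<t<\|\sigma\|$,

$$\limsup_{\substack{n,N\to\infty\\ n/N\to t}}\frac1n\log E_n(\Lambda(A_N))\le-\frac1t\int_0^t g_{S(\tau)}(0)\,d\tau.\tag{1.3}$$

Here $\|\sigma\|$ is the total mass. The sets $S(\tau)$ and their Green functions $g_{S(\tau)}$ are defined in Section 2.

One might hope to do better by fixing a compact set $S$ and treating all eigenvalues outside it as outliers. If $p_n\in\mathcal P_n$ vanishes at each of them, then $E_n(\Lambda(A_N))\le\|p_n\|_S$. The main theorem of [3] says that, under the same conditions, nothing is gained in this way: the lower limit of $\frac1n\log\|p_n\|_S$ is at least the right-hand side of (1.3). The purpose of this note is to prove that theorem more simply. The statement is Theorem 3.1 below.

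The proof in [3] is the only one we know for general $S$. It argues by contradiction. The free zeros of $p_n$ are moved into the convex hull of $S$, weak limits of two sequences of zero counting measures are extracted, and then the lower envelope theorem and the principle of domination are applied. It also quotes from [2] a formula for the integral in (1.3), which rests on work of Buyarov and Rakhmanov [4].

We need none of these steps, and we prove the integral formula along the way. From potential theory we use only Frostman's theorem and the variational conditions of the problem that defines $S(t)$. To a set $K$ we attach an affine function $L_K$ of slope $g_K(0)$. One identity, (2.7), shows that all these lines lie below a single function $f$, and that the line of $S(t)$ touches $f$ at $t$. This identifies $f(t)$ as the integral in (1.3). Since $\frac1N\log\|p_n\|_S$ is asymptotically at least $-L_S(t)$, the theorem follows.

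**Remark 1.2** The ingredients have the following sources. Lemma 2.1 is a form of the classical Poisson–Jensen formula. Inequality (3.3) is a known refinement of the Bernstein–Walsh inequality; see [5, (1.19) and Lemma 2.6] and [9]. The closest work on CG is that of Beckermann and Helart [1, Corollary 1.6 and Theorem 1.7]. For intervals $S$ with outliers on the left, they obtain bounds of the form (3.3) that are sharp up to a constant, view them as straight lines in $n$, and consider their envelope. Lemma 2.2 is an analogue of the extremal property of the Mhaskar–Saff functional [8], [12, Section IV.1], with harmonic measure at 0 in place of equilibrium measure. Lemma 2.3 is the formula from [2] mentioned above, and we derive it by the usual envelope argument of convex analysis. Our contribution is the observation that (2.7) gives both this formula and the sharpness theorem for arbitrary compact sets.

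## 2 The energy problem and the integral formula

The logarithmic potential and the energy of a compactly supported finite measure $\mu$ are

$$U^\mu(x)=\int\log\frac1{|x-z|}\,d\mu(z),\qquad I(\mu)=\int U^\mu\,d\mu.$$

We assume the following throughout.

**Condition 1** The measure $\sigma$ has compact support in $[0,\infty)$, and $U^\sigma$ is finite and continuous on $\mathbb C$.

In particular $\sigma$ has finite energy and no atoms, and every compact set $K$ with $\sigma(K)>0$ has positive capacity.

For $0<t<\|\sigma\|$, there is a unique probability measure $\mu_t$ of least energy subject to $t\mu_t\le\sigma$. By definition,

$$S(t)=\operatorname{supp}(\sigma-t\mu_t),$$

so that $\sigma(S(t))\ge\|\sigma\|-t>0$. The variational conditions for this problem [10, 6] say that, for some constant $F_t$, the continuous function $u_t=t(F_t-U^{\mu_t})$ satisfies

$$u_t\ge0\ \text{ on }\mathbb C,\qquad u_t=0\ \text{ on }S(t).\tag{2.1}$$

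We put $f(t)=u_t(0)\ge0$.

If $K\subset[0,\infty)$ is a compact set of positive capacity with equilibrium measure $\rho_K$, its Green function with pole at infinity is

$$g_K=I(\rho_K)-U^{\rho_K}.\tag{2.2}$$

By Frostman's theorem [11, Theorem 3.3.4], $g_K$ is nonnegative and vanishes on $K$ outside a set of capacity zero. Measures of finite energy give no mass to such a set [11, Theorem 3.2.3]. Thus

$$g_K\ge0\ \text{ on }\mathbb C,\qquad g_K=0\ \ \mu\text{-a.e. for every measure }\mu\text{ on }K\text{ of finite energy.}\tag{2.3}$$

When $0\in K$ we take $g_K(0)$ to mean $0$. Using the value (2.2) instead could only increase the integral in (1.3), so Theorem 3.1 holds with that convention as well.

In the first lemma, $\omega_K$ is the harmonic measure at 0 and $G_K$ is the Green function with pole at 0. We construct them directly.

**Lemma 2.1** *Let $K\subset(0,\infty)$ be compact with $\sigma(K)>0$. There are a probability measure $\omega_K$ on $K$ and a Borel function $G_K:\mathbb C\setminus\{0\}\to[0,\infty)$, continuous outside $K$ and zero $\sigma$-a.e. on $K$, such that*

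$$\int\log\Big|1-\frac xz\Big|\,d\omega_K(x)=G_K(z)-g_K(0),\qquad z\ne0.\tag{2.4}$$

**Proof.** The map $x\mapsto1/x$ is bi-Lipschitz between $K$ and $K^*=\{1/x:x\in K\}$, so it preserves finiteness of energy. Let $\omega_K$ be the image of $\rho_{K^*}$ under this map, and let $G_K(z)=g_{K^*}(1/z)$. This function is continuous outside $K$. By (2.3) it is nonnegative, and it vanishes almost everywhere on $K$ for both $\sigma$ and $\rho_K$. By (2.2),

$$G_K(z)-g_{K^*}(0)=\int\log\frac{|1/z-1/x|}{|1/x|}\,d\omega_K(x)=\int\log\Big|1-\frac xz\Big|\,d\omega_K(x).$$

To identify the constant, integrate against $d\rho_K(z)$. Fubini's theorem, (2.2) and (2.3) give

$$-g_{K^*}(0)=\int\big(g_K(x)-g_K(0)\big)\,d\omega_K(x)=-g_K(0).\qquad\square$$

For $K$ as in Lemma 2.1 we define

$$L_K(t)=t\,g_K(0)-\int G_K\,d\sigma.\tag{2.5}$$

The integral is finite, because $G_K(z)\le C+\log(1/z)$ on $\operatorname{supp}(\sigma)\setminus\{0\}$ by (2.4), and $U^\sigma(0)<\infty$.

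**Lemma 2.2** *Let $K\subset(0,\infty)$ be compact with $\sigma(K)>0$, and let $0<t<\|\sigma\|$. Then*

$$L_K(t)\le f(t),\qquad\text{with equality if }K=S(t).\tag{2.6}$$

**Proof.** By the definition of $u_t$,

$$u_t(x)-f(t)=t\int\log\Big|1-\frac xz\Big|\,d\mu_t(z).$$

Integrate against $d\omega_K(x)$. Fubini's theorem applies, since $\log|z-x|$ is bounded above on the supports and $\log z$ is $\mu_t$-integrable. By (2.4) the right-hand side becomes $t\int G_K\,d\mu_t-t\,g_K(0)$. Hence

$$f(t)-L_K(t)=\int u_t\,d\omega_K+\int G_K\,d(\sigma-t\mu_t).\tag{2.7}$$

Both integrands and both measures are nonnegative. If $K=S(t)$, both measures are carried by $K$, where $u_t$ vanishes everywhere and $G_K$ vanishes $\sigma$-a.e. Both integrals are then zero. $\square$

**Lemma 2.3** *For $0<t<\|\sigma\|$,*

$$f(t)=\int_0^t g_{S(\tau)}(0)\,d\tau.\tag{2.8}$$

**Proof.** Write $\gamma(\tau)=g_{S(\tau)}(0)$, and set $f(0)=\gamma(0)=0$. The inequality $L_K\le f$ then also holds at 0, by (2.5). We claim that

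$$f(s)\ge f(\tau)+(s-\tau)\gamma(\tau),\qquad s,\tau\in[0,t].\tag{2.9}$$

If $\tau=0$ or $0\in S(\tau)$, the right-hand side is zero, and $f(s)\ge0$. Otherwise Lemma 2.2 shows that the right-hand side equals $L_{S(\tau)}(s)$, which is at most $f(s)$.

Using (2.9) in both directions, we get

$$(\tau-s)\gamma(s)\le f(\tau)-f(s)\le(\tau-s)\gamma(\tau),\qquad0\le s<\tau\le t.$$

So $\gamma$ is nondecreasing on $[0,t]$, and therefore Riemann integrable. Summing over any partition of $[0,t]$ places $f(t)$ between the lower and upper sums of $\gamma$. This proves (2.8). $\square$

## 3 The main theorem

**Theorem 3.1** *Suppose that the symmetric positive definite matrices $A_N$ have an asymptotic eigenvalue distribution $\sigma$ satisfying Condition 1. Fix a compact set $S\subset[0,\infty)$ and natural numbers $n=n_N$ with $n/N\to t\in(0,\|\sigma\|)$. If, for each $N$, the polynomial $p_n\in\mathcal P_n$ vanishes on $\Lambda(A_N)\setminus S$, then*

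$$\liminf_{N\to\infty}\frac1n\log\|p_n\|_S\ge-\frac1t\int_0^t g_{S(\tau)}(0)\,d\tau.\tag{3.1}$$

**Remark 3.2** This contains [3, Theorem 3.1]. The first two of the three conditions listed before (1.3) imply Condition 1. The third, which restricts the eigenvalues near 0, is not needed.

**Proof.** If $0\in S$, then $\|p_n\|_S\ge1$ and there is nothing to prove. So let $0\notin S$, and consider the open set $O=(0,\infty)\setminus S$. Every continuous $h:O\to[0,\infty)$ is an increasing limit of nonnegative continuous functions with compact support in $O$. Hence (1.2) and monotone convergence give

$$\liminf_{N\to\infty}\frac1N\sum_{\lambda\in\Lambda(A_N)\setminus S}h(\lambda)\ge\int_Oh\,d\sigma.\tag{3.2}$$

Since $p_n$ has at most $n$ zeros, the choice $h=1$ shows that $\sigma(O)\le t<\|\sigma\|$. As $\sigma(\{0\})=0$, it follows that $\sigma(S)>0$. Thus Lemmas 2.1 and 2.2 apply with $K=S$.

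Write $p_n(x)=\prod_{j=1}^d(1-x/z_j)$, with $d\le n$ and $z_j\in\mathbb C\setminus\{0\}$. By (2.4), and because $G_S\ge0$ and $g_S(0)\ge0$,

$$\begin{aligned}
\log\|p_n\|_S\ge\int\log|p_n|\,d\omega_S&=\sum_{j=1}^dG_S(z_j)-d\,g_S(0)\\
&\ge\sum_{\lambda\in\Lambda(A_N)\setminus S}G_S(\lambda)-n\,g_S(0).
\end{aligned}\tag{3.3}$$

Divide by $N$ and apply (3.2) with $h=G_S$. Using that $G_S=0$ $\sigma$-a.e. on $S$, and then Lemma 2.2, we obtain

$$\liminf_{N\to\infty}\frac1N\log\|p_n\|_S\ge\int G_S\,d\sigma-t\,g_S(0)=-L_S(t)\ge-f(t).\tag{3.4}$$

Since $N/n\to1/t$, Lemma 2.3 turns this into (3.1). $\square$

**Remark 3.3** For $0\notin S$, the necessary condition for equality found in [3, Remark 3.3] can be read off from (2.7). If equality holds in (3.1), then $L_S(t)=f(t)$ by (3.4), so both integrals in (2.7) vanish for $K=S$.

Let $T=\operatorname{supp}(\omega_S)\subset S$. Since the first integral vanishes and $u_t$ is continuous, $u_t=0$ on $T$. By (2.4), the function $G_S\ge0$ is harmonic and nonconstant on the connected set $\mathbb C\setminus(T\cup\{0\})$, and hence positive there. The vanishing of the second integral therefore gives $S(t)\subset T$. Finally, $G_S$ is positive on $E=S\setminus T$, so $E$ has capacity zero by Frostman's theorem. Altogether,

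$$S(t)\subset S\subset\{\lambda\in\mathbb R:U^{\mu_t}(\lambda)=F_t\}\cup E.$$
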